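\documentclass[12pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\tN}{\tilde N}
\newcommand{\done}{\hfill$\blacksquare$}
\allowdisplaybreaks

\begin{document}
\title{Multi-Agent Bandit Learning through Arbitrary Action Erasure Channels, without Feedback or Channel Knowledge}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A learner facing a $K$-armed bandit sends actions to $M$ agents over erasure channels, and each agent plays the last action it received. Existing algorithms need either the erasure probabilities or acknowledgments. We give one algorithm that needs neither, and compare it with an informed learner who is told every erasure in advance. On every stationary channel, with any memory and any correlation across agents, its regret is within a polylogarithmic factor of the informed minimax regret. On an arbitrary channel, including one fixed by an oblivious adversary, it does as well, up to logarithmic factors, as an informed learner who faces $\tilde O(K+\sqrt{KM})$ arms. The term $\sqrt{KM}$ is necessary, and acknowledgments can reduce the regret by a factor of $\tilde\Omega((M/K)^{1/4})$ on nonstationary channels. We also characterize the informed minimax regret of every channel through the age of the commands being played.
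\end{abstract}

\section{INTRODUCTION}

In many distributed learning systems, the party that chooses an action is not the one that performs it. A central learner commands drones or micro-robots over unreliable links and watches the outcome through external sensors. Hanna, Karakas, Yang and Fragouli \cite{single,multi} modeled this as a multi-armed bandit with \emph{action erasures}. An agent that misses a command keeps playing its previous action and does not report the miss. The learner therefore cannot be sure which action produced a reward.

Known solutions rest on one of two resources. A learner who knows bounds on the erasure probabilities can repeat each command until delivery is almost certain \cite{single,multi}. A learner who receives acknowledgments, which we call \emph{feedback}, can repeat it until one arrives \cite{feedback}. But a learner who never hears from its agents has no direct way to measure their channels. Moreover, real links lose packets in bursts, often at many agents at once, so there may be no safe number of repetitions.

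We ask how much is lost when the learner has neither resource and the erasures follow no particular model. Our benchmark is an \emph{informed} learner, who knows all erasures before the first round. We prove the following.
\begin{itemize}
\item For every channel, the informed minimax regret is bounded above and below by one explicit functional of the age of the commands (Theorem~\ref{thm:informed}).
\item Our algorithm, LayerSAE, takes only $K$, $M$ and the horizon $T$ as input. On every channel it matches, up to logarithmic factors, an informed learner with $\tilde O(K+\sqrt{KM})$ arms (Theorem~\ref{thm:arbitrary}).
\item On every stationary channel it matches, up to logarithmic factors, an informed learner with the same $K$ arms (Theorem~\ref{thm:stationary}). On these channels, feedback and channel knowledge together are worth at most a polylogarithmic factor.
\item Without stationarity, feedback can help polynomially, and no algorithm can improve the term $\sqrt{KM}$ by a polynomial factor (Theorem~\ref{thm:separation}).
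\end{itemize}

\paragraph{Related Work} For one agent and a known erasure probability $\epsilon$, the minimax regret is $\tilde\Theta(\sqrt{KT}+K/(1-\epsilon))$ for $T\gtrsim K/(1-\epsilon)$ \cite{single}. Our starting point \cite{multi} gives the algorithm BatchSP2 and regret upper bounds for $M$ agents with known, different erasure probabilities. The work in \cite{feedback} shows that feedback does not change the single-agent rate for independent erasures. It leaves open both the multi-agent case and adversarial erasures. Our results address both, for oblivious adversaries. The article \cite{journal}, whose text we have not been able to consult, continues this line. Best-arm identification with erased or noisy commands is studied in \cite{bai,noisy}.

Corruption-robust algorithms \cite{lykouris,gupta} pay for every mismatched round, and there may be linearly many such rounds. With delayed anonymous rewards \cite{pike}, attribution is also uncertain, but the chosen action is always played.

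We use several known ideas: successive arm elimination (SAE) \cite{sae}, the lower bound method of \cite{auer}, and the age of information \cite{aoi}. Random layers for an unknown parameter appear in \cite{lykouris}, and dyadic windows in \cite{daniely}. Retiring a source of data once it has influenced a decision is the sketch switching idea of \cite{sketch}.

\paragraph{Paper Organization} Section~\ref{sec:model} sets up the model and the benchmark. Section~\ref{sec:alg} describes the algorithm, Section~\ref{sec:analysis} states the results, and Section~\ref{sec:conclusion} concludes. The appendices contain complete proofs.

\section{PROBLEM FORMULATION}\label{sec:model}

\subsection{Multi-Agent Bandits with Arbitrary Action Erasures}
There are $K\ge2$ arms, $M$ agents and $T$ rounds. Each play of arm $a$ gives an independent reward in $[0,1]$ from a fixed unknown distribution with mean $\mu_a$. Let $a^\star$ be an optimal arm and $\Delta_a=\mu_{a^\star}-\mu_a$.

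A \emph{pattern} is a tuple of sets $S_1,\dots,S_M\subseteq\{1,2,\dots\}$, where $S_m$ contains the rounds in which agent $m$ has a \emph{delivery}. A \emph{channel} is any distribution on patterns. The pattern is independent of all other randomness. A point mass represents an oblivious adversary. A channel is \emph{stationary} if the sequence of vectors $(\mathbf 1\{t\in S_m\})_{m\in[M]}$, $t\ge1$, is a stationary process. This includes the memoryless channels of \cite{multi} and all hidden Markov channels in steady state.

In round $t$ the learner sends a command $a_t^{(m)}\in[K]$ to each agent $m$. Let $\sigma_m(t)$ be the last element of $S_m$ that is at most $t$, or $0$ if there is none. The agent plays $\tilde a_t^{(m)}=a^{(m)}_{\sigma_m(t)}$. The initial arms $a_0^{(m)}$ are independent, uniform and unobserved. The learner sees the reward $r_t^{(m)}$ of each agent and nothing else. Its regret is
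\[
R_T=\E\sum_{m=1}^M\sum_{t=1}^T\Delta_{\tilde a_t^{(m)}}.
\]

\textbf{Design Objective.} Fix the channel, $M$ and $T$. Let $R^\star(K)$ be the minimax regret over $K$-armed instances of a learner who is told the pattern before round $1$. The instance is fixed before the pattern is drawn. No learner with feedback and knowledge of the channel has worst-case regret below $R^\star(K)$. We seek one policy, with neither, that competes with $R^\star$ on all channels.

\subsection{Fresh and Committed Plays}
Call the pair $(m,s)$ \emph{$w$-fresh} if $S_m$ meets $(s-w,s]$, that is, if the command being played is less than $w$ rounds old. For integers $w\ge1$ and real $k>0$, define
\begin{align*}
F_w(t)&=\#\{(m,s): s\le t,\ (m,s)\text{ is $w$-fresh}\},\\
\tau_w(k)&=\min\{t\le T: F_w(t)\ge kw\}\quad(\text{$T$ if there is no such $t$}),\\
U(t)&=\#\{(m,s)\in[M]\times[T]:\sigma_m(s)\le t\},\\
\Phi(k)&=\sup_{w\ge1}\ \frac{\E\,U(\tau_w(k))}{\sqrt w}.
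\end{align*}
Testing an arm to accuracy $1/\sqrt w$ takes about $w$ plays, so only $w$-fresh plays are useful at that accuracy. Thus $\tau_w(k)$ is the time needed to test $k$ arms. The quantity $U(t)$ counts the plays that can no longer be changed after round $t$. Note that $U(t)\ge Mt$ for $t\le T$, that $\Phi\ge1$, and that $\Phi$ is nondecreasing. We write $n(t)$ for the number of agents with a delivery by round $t$, so $n(t)=0$ for $t\le0$.

\section{PROPOSED ALGORITHM}\label{sec:alg}

LayerSAE (Algorithm~\ref{alg}) works in batches. Batch $i$ has an active set $\A_i$, and each batch halves a bound on the gaps of the active arms. Two examples indicate why a single repetition length is not enough.

\textbf{Example 1.} If commands are repeated $\alpha$ times, a burst of $\alpha$ consecutive deliveries tests at most two arms. That burst may be the only chance to explore before a long outage.

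\textbf{Example 2.} Suppose instead that the command changes every round and deliveries are rare. A change of size $\Delta$ in the mean reward can be located only to within about $\Delta^{-2}$ rounds. The learner cannot tell which of the commands in those rounds caused it.

We therefore use all repetition lengths at once. For a sufficiently large absolute constant $C$, set
\[
L=\lceil C\log(KMT)\rceil,\quad J=\lceil\log_2(2MT)\rceil,\quad \kappa=\max\{K,\sqrt{KM}\},\quad \beta=\kappa/K,\quad\theta_w=\sqrt{L/w}.
\]

\subsection{Layered Commands}
A \emph{scale} is a power of two $w\le T$. Its windows are $W_j=((j-1)w,jw]$. For each agent $m$, scale $w$ and index $j\ge0$, draw a \emph{label} $B_m^{w,j}$, which is in force during $W_j\cup W_{j+1}$. Also draw a \emph{permanent label} $B_m$, which is always in force. All labels are independent and uniform on $[K]$.

In each round an agent has $\lambda=2\lfloor\log_2T\rfloor+3$ labels in force. The learner selects one uniformly at random. It sends that label if it is active, and the smallest active arm otherwise.

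Each reward is converted to a bit $Y_{m,t}\sim\mathrm{Bernoulli}(1/4+r_t^{(m)}/2)$. Arm $a$ then has mean $\nu_a=1/4+\mu_a/2$ and gap $\gamma_a=\Delta_a/2$. Let $\bar Y_m(I)$ be the average of these bits over an interval $I$.

\subsection{Comparing Arms}
Each agent joins one of $L$ groups, independently and uniformly. Each group computes its own statistics. A group is \emph{unused} until it has been chosen to end a batch.

Suppose the current batch has so far covered the rounds $(t_0,t]$. A \emph{probe} $(m,w,j)$ has label $B_m^{w,j}$ and span $W_{j-1}\cup W_j\cup W_{j+1}$. It compares
\[
P=\bar Y_m(W_{j-1})\qquad\text{with}\qquad Q=\bar Y_m(W_{j+1}).
\]
A \emph{range} consists of the probes of one group and one scale whose indices $j$ lie in a given interval. We only consider ranges with all spans inside $(t_0,t]$. For a range and a \emph{level} $x\in\{0,1/w,\dots,1\}$, we form three kinds of counts $N_a$. They count the probes in the range that have label $a$ and satisfy, respectively,
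\[
\text{jump: }|Q-P|>2\theta_w;\qquad
\text{rise: }Q-P>2\theta_w,\ Q\ge x;\qquad
\text{fall: }P-Q>2\theta_w,\ Q<x.
\]
An unused group $g$ also forms \emph{level counts}. For an interval $I\subseteq(t_0,t]$ and $x\in\{0,1/|I|,\dots,1\}$, these are
\[
N_a=\#\{m\in g: B_m=a,\ \bar Y_m(I)\ge x\}.
\]
For active $a$ and $b$, we say that $a$ \emph{beats} $b$ in a group if $\sqrt{N_a}-\sqrt{N_b}>2\sqrt L$ for one of its rise or level counts, or $\sqrt{N_b}-\sqrt{N_a}>2\sqrt L$ for one of its fall counts.

Probes discard the noise from periods without deliveries. Level counts combine signals that are too weak to be seen at any single agent.

\subsection{Ending a Batch}
The learner cannot count deliveries. However, labels are independent of the pattern, so many jumps with one label certify about $K$ times as many deliveries overall. This serves as an acknowledgment for all arms at once. A large difference between level counts plays the same role.

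Let $w_i$ be the least power of two that is at least $L^54^i$. In batch $i$, a group \emph{triggers} after round $t$ if one of the following holds.
\begin{itemize}
\item[(T1)] For some scale $w\ge w_i$, the jump count of an active arm is at least $L^4$, over the probes with span inside $(t_0+Lw,\,t-Lw]$.
\item[(T2)] The group is unused, and a level count has $N_a-N_b\ge L^4\beta$ for some active $a,b$. Its interval must have some length $u\ge1$ and end in round $t-2(u-1)$.
\end{itemize}

\begin{algorithm}
\caption{LayerSAE$(K,M,T)$}\label{alg}
\begin{algorithmic}[1]
\State Draw the labels and groups. Set $i=1$, $\A_1=[K]$, $t_0=0$.
\For{$t=1,\dots,T$}
\State For each agent, select a random label in force. Send it if it is in $\A_i$, else send $\min\A_i$.
\State Observe the rewards and update the counts.
\If{$i<J$ and some group triggers}
\State Choose the first group $g$ satisfying (T2) or, if none does, the first satisfying (T1).
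\State $\A_{i+1}\gets\{b\in\A_i: b\text{ is not beaten in }g\}$ (keep $\A_i$ if this set is empty).
\State Mark $g$ as used. Set $i\gets i+1$ and $t_0\gets t$.
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

There are polynomially many counts, so the running time is polynomial in $K$, $M$ and $T$.

\section{REGRET ANALYSIS}\label{sec:analysis}

Lemma~\ref{lem:main} bounds how long a bad arm can survive. We then characterize the benchmark, compare LayerSAE with it, and show that the comparison is sharp.

\begin{lemma}\label{lem:main}
Fix an instance, a pattern and the initial arms. With probability at least $1-1/(MT)$, the following holds for all $t\le T$ and $w\in\{4,4^2,\dots,4^J\}$. Let $\gamma=L^3/\sqrt w$. If an arm with $\gamma_a>\gamma$ is still active after round $t$, then
\begin{itemize}
\item[(i)] $n(t)\gamma<L^8\kappa$;
\item[(ii)] $n(s)\min\{1,\gamma\sqrt u\}<L^8\kappa$ for all integers $s,u\ge1$ with $s+Lu\le t$;
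\item[(iii)] $\sum_m(Z_m-L^2)^+\le L^8K$, where $Z_m$ is the number of windows $W_j$ of length $w$ that meet $S_m\cap[t]$;
\item[(iv)] $F_w(t)<L^{11}\kappa w$.
\end{itemize}
\end{lemma}
\noindent\textit{Proof Sketch.} A trigger certifies enough deliveries to halve the bound on the gaps. Conversely, while a bad arm is active, enough deliveries force a trigger. Since there are few batches, this gives (i)--(iii), and these imply (iv). See Appendix~\ref{app:lemma}.

\begin{theorem}\label{thm:informed}
For every channel,
\[
\tfrac1{16}\,\Phi(K/4)\ \le\ R^\star(K)\ \le\ L\,\Phi(4LK).
\]
The upper bound is attained by a policy that receives acknowledgments at the end of each round and knows nothing else about the channel.
\end{theorem}
\noindent\textit{Proof Sketch.} Hide one arm with advantage $1/(4\sqrt w)$. Before round $\tau_w(K/4)$, few commands are held for $w$ rounds, and the others carry little information. So a constant fraction of the $U(\tau_w(K/4))$ committed plays are suboptimal. The upper bound uses SAE with random commands. See Appendix~\ref{app:informed}.

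\begin{theorem}\label{thm:arbitrary}
For every channel and every $K$-armed instance, LayerSAE satisfies
\[
R_T\ \le\ L^4\,\Phi(L^{11}\kappa)\ \le\ 16L^4\,R^\star(K'),\qquad K'=\big\lceil4L^{11}\max\{K,\sqrt{KM}\}\big\rceil.
\]
\end{theorem}
\noindent\textit{Proof Sketch.} By Lemma~\ref{lem:main}(iv), arms with $\gamma_a>L^3/\sqrt w$ are played at most $U(\tau_w(L^{11}\kappa))$ times in total. Sum over dyadic gaps. See Appendix~\ref{app:arbitrary}.

The theorem applies to each individual pattern. For $M\le K$, and in particular for one agent, losing all information about the erasures costs only a polylogarithmic factor in the regret and in the number of arms. Under stationarity, the extra arms are not needed for any $M$.

\begin{theorem}\label{thm:stationary}
There is an absolute constant $c$ such that, for every stationary channel and every $K$-armed instance, LayerSAE satisfies
\[
R_T\le L^{c}\,R^\star(K).
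\]
Moreover, $R^\star(K)=\tilde\Theta(\Phi(K))$, with factors that do not depend on the channel.
\end{theorem}
\noindent\textit{Proof Sketch.} Stationarity gives $\Phi(qk)\le4q^2\Phi(k)$, which settles the case $M=\tilde O(K)$. For larger $M$, level counts are efficient once half of the agents have had a delivery. The informed learner also pays for the wait until then. See Appendix~\ref{app:stationary}, which gives $c=43$. We have not optimized this exponent.

No mixing or tail condition is required. In the model of \cite{multi}, LayerSAE thus meets every achievable worst-case regret bound up to logarithmic factors, without knowing any erasure probability.

\textbf{Example 3.} Let one agent have $\ell$ consecutive deliveries in each period of $D\ge2\ell$ rounds, with a uniformly random phase, and let $T\ge KD$. Each period after the first has $f=\min\{D,\ell+w-1\}$ fresh rounds. Hence $U(\tau_w(K))=\min\{T,KwD/f\}+O(D)$, and $\E U(0)=\Theta(D)$. Up to constants, the supremum defining $\Phi$ is attained at $w=\lceil T/K\rceil$, $\ell$ or $1$. The minimax regret is therefore
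\[
\tilde\Theta\big(\sqrt{KT}+KD/\sqrt\ell+D\big).
\]
Independent erasures of the same rate give $KD/\ell$ in place of $KD/\sqrt\ell$. So the erasure rate alone does not determine the regret.

\begin{theorem}\label{thm:separation}
For all $T\ge M\ge K\ge2$ there is a channel with the following properties. Every policy without feedback, even one that knows the channel, has regret at least $M(T-1)/32$ on some $K$-armed instance. With feedback and any number $K'\ge2$ of arms, the regret
\[
\tilde O\Big(MT\,\big(K'/\sqrt{KM}\big)^{1/2}\Big)
\]
is achievable on all instances.
\end{theorem}
\noindent\textit{Proof Sketch.} About $\sqrt{KM}$ random agents receive the first command. All receive the second, and none receives another. Without feedback, the informative rewards are lost in the noise of the others. See Appendix~\ref{app:separation}.

With $K'=K$, feedback gains a factor $\tilde\Omega((M/K)^{1/4})$. With $T=M$ and $K'$ polynomially smaller than $\sqrt{KM}$, the gain is still polynomial. Hence the term $\sqrt{KM}$ in Theorem~\ref{thm:arbitrary} is necessary.

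\section{CONCLUSION}\label{sec:conclusion}
One policy, with no feedback and no channel knowledge, is minimax optimal up to logarithmic factors on all stationary action erasure channels. On arbitrary channels, the missing information costs as much as increasing the number of arms from $K$ to about $K+\sqrt{KM}$, and this is tight in the worst case. Our logarithmic factors are large, so the results concern rates rather than practical performance. Reducing these factors remains open, as does the case of a jammer who sees the commands.

\appendices
\section{CONCENTRATION AND THE GOOD EVENT}\label{app:good}

Since $C$ is large, $L$ exceeds any given absolute constant, and $L\ge16J$, $L\ge\lambda$ and $2^L>MT$. We use these facts without comment.

Freedman's inequality \cite{freedman} states the following. If $X$ is a sum of martingale differences bounded by $1$ in absolute value, and $V$ is the sum of their conditional variances, then $\PP(|X|\ge y,\,V\le v)\le2\exp(-y^2/(2v+2y/3))$.

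\begin{lemma}\label{lem:conc}
Let $N$ be a sum of $n$ adapted random variables in $[0,1]$, and let $\tN$ be the sum of their conditional means. Then $|\sqrt N-\sqrt{\tN}|\le\sqrt{L/2}$ except with probability $2(n+1)e^{-L/10}$.
\end{lemma}
\noindent\textit{Proof.} Let $z=\sqrt{L/2}$. Suppose the bound fails and $\lfloor\tN\rfloor+1=v$. Then $|N-\tN|\ge y:=z\max\{z,\sqrt{v-1}\}$ and $V\le\tN\le v$. Since $y\ge z^2$ and $y^2\ge z^2v/2$, Freedman's exponent is at least $3z^2/14\ge L/10$. Sum over $v\le n+1$. \done

If $N$ is the total of two such sums, possibly with different filtrations, the triangle inequality in $\mathbb R^2$ gives $|\sqrt N-\sqrt{\tN}|\le\sqrt L$. In that case, if one of $N,\tN$ is at least $4L$, the other is at least a quarter of it.

Now fix the instance, the pattern and the initial arms. We may generate the bits as $Y_{m,t}=\mathbf 1\{V_{m,t}\le\nu_{\tilde a_t^{(m)}}\}$, with independent uniform variables $V_{m,t}$. We condition on the groups in (G1)--(G3) below.

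\textbf{Probes.} Condition on everything up to the start of a batch, and let that batch continue to round $T$, ignoring triggers. This run agrees with the true run while the batch lasts. Consider a probe with span inside the continued batch. Its label has not been used before the batch, so it is still uniform.

For active $a$, let $Q(a)$ be the value of $Q$ when this label is changed to $a$ and all other random variables are kept. The value $P$ does not depend on the label, and $Q(a)$ is nondecreasing in $\nu_a$. Let $\omega$ be the fraction of rounds of $W_{j+1}$ in which the agent plays a command taken from this label. Given the labels and selections, the means of $Q(a)$ and $Q(b)$ differ by $\omega(\nu_a-\nu_b)$. By Hoeffding's inequality, each instance of the following fails with probability at most $2e^{-2L}$.
\begin{itemize}
\item[(G1)] $P$ and every $Q(a)$ are within $\theta_w$ of these conditional means.
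\end{itemize}

Call the probe \emph{live} if its agent has a delivery in $W_j$, and \emph{touched} if it has one in the span. An untouched probe plays one arm throughout, so (G1) gives $|Q(a)-P|\le2\theta_w$ for all active $a$.

For a live probe, every command played in $W_{j+1}$ was sent while its label was in force. Hence $\E\omega=1/\lambda\ge1/L$. Among probes of one scale whose indices have the same parity, the values $\omega$ depend on disjoint sets of selections. Lemma~\ref{lem:conc}, applied to each parity, gives:
\begin{itemize}
\item[(G2)] If a range has $n\ge4L^2$ live probes, their values $\omega$ sum to at least $n/(4L)$.
\end{itemize}

For a jump, rise or fall count and an active arm $a$, define
\[
\tN_a=\frac1K\,\#\{\text{probes in the range that meet the condition with $Q(a)$ in place of $Q$}\},
\]
where probes with any label are included. Fix a parity and condition on all randomness except the labels of the probes of that parity in the range. Reveal these labels in order of increasing $j$. The pair $(P,Q(a))$ of a probe is determined before its label is revealed, because later labels of the same agent and parity come into force after its span. So Lemma~\ref{lem:conc} applies to each parity, and the conditional means add up to $\tN_a$.

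\textbf{Level counts.} Fix a group $g$, and run the algorithm on the same randomness with $g$ forbidden to trigger. This run agrees with the true run up to and including the rewards of the round in which $g$ is first chosen. Its batches and active sets depend only on the agents outside $g$. Condition on the randomness of those agents. The agents in $g$ are then independent. In this conditioned run, define
\[
p_m(a)=\PP(\bar Y_m(I)\ge x\mid B_m=a),\qquad \tN_a=\frac1K\sum_{m\in g}p_m(a).
\]
Lemma~\ref{lem:conc} applies again. For both kinds of counts we obtain:
\begin{itemize}
\item[(G3)] Every count formed by the algorithm has $|\sqrt{N_a}-\sqrt{\tN_a}|\le\sqrt L$ for all active $a$.
\end{itemize}
Finally, let $n_g(s)$ be the number of agents in $g$ with a delivery by round $s$. Lemma~\ref{lem:conc}, applied to the choice of groups, gives:
\begin{itemize}
\item[(G4)] If $n(s)\ge4L^2$, then $n_g(s)\ge n(s)/(4L)$ for every $g$.
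\end{itemize}

The \emph{good event} is that (G1)--(G4) hold in all batches. It fails with probability at most $\mathrm{poly}(K,M,T,L)\,e^{-L/10}\le1/(MT)$.

Level counts have $\tN_a\le M/K\le\beta^2$. So on the good event they satisfy
\begin{equation}\label{eq:level}
|N_a-\tN_a|\le3L\beta,\qquad\text{and}\qquad \tN_a-\tN_b>8\sqrt L\beta\ \Longrightarrow\ a\text{ beats }b.
\end{equation}

\section{MISSING PROOFS}

\subsection{Proof of Lemma~\ref{lem:main}}\label{app:lemma}
We work on the good event. The first step bounds the signal in a level count from both sides.

\begin{lemma}\label{lem:level}
Consider a batch in which $g$ is unused, $a^\star$ is active, and all active arms have $\gamma_a\le d$.
\begin{itemize}
\item[(a)] For active $a,b$ with $\nu_a\ge\nu_b$, every level count of $g$ with $I=(s-u,s]$ satisfies
\[
0\le\tN_a-\tN_b\le2n_g(s)\min\{1,d\sqrt u\}/K.
\]
\item[(b)] Suppose $[s,s+2u-2]$ lies in the batch, and $b$ is active with $\gamma_b\ge2^{-J}$. Then some level count of $g$, with $I=[s,s+u-1]$ or $I=[s+u-1,s+2u-2]$, satisfies
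\[
\tN_{a^\star}-\tN_b\ge\frac{n_g(s)\,\gamma_b}{KL^2\max\{d,u^{-1/2}\}}.
\]
\end{itemize}
\end{lemma}
\noindent\textit{Proof.} Work in the conditioned run that defines $p_m$. Let $Q(a)$ be the value of $\bar Y_m(I)$ when $B_m$ is set to $a$. An arm that is active now has always been active. So changing $B_m$ from $b$ to $a$ replaces $b$ by $a$ in exactly the commands taken from $B_m$.

(a) We have $Q(a)\ge Q(b)$, which gives the first inequality. Agents with no delivery by round $s$ contribute zero. For any other agent, condition on its other labels and its selections. The $u$ bits are then independent with means in $[1/4,3/4]$, and each mean changes by at most $d$. The relative entropy between the two laws is at most $16ud^2/3$. Pinsker's inequality gives $p_m(a)-p_m(b)\le\min\{1,2d\sqrt u\}$.

(b) Consider an agent with a delivery by round $s$. If it has none in $(s,s+u-1]$, assign it the first interval, in which it plays a single command. Otherwise assign it the second, in which it plays only commands sent in this batch. In both cases, if it plays a command from $B_m\in\{a^\star,b\}$ in its interval, then all arms it plays there are active. Let $I$ be an interval assigned to at least $n_g(s)/2$ agents.

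For each of these agents, $Q(a^\star)-Q(b)$ lies in $[0,1]$ and has mean $\gamma_b/\lambda$. By Hoeffding's inequality, except with probability $4e^{-2L}$, either this difference is zero or both values lie in
\[
H=[\nu_{a^\star}-d-\theta_u,\ \nu_{a^\star}+\theta_u].
\]
Exactly $u(Q(a^\star)-Q(b))$ levels lie in $(Q(b),Q(a^\star)]$. Summing over the levels in $H$ therefore gives
\[
\sum_{x\in H}\big(p_m(a^\star)-p_m(b)\big)\ge u\big(\gamma_b/L-4e^{-2L}\big)\ge u\gamma_b/(2L).
\]
There are at most $(d+2\theta_u)u+1\le4\sqrt L\,u\max\{d,u^{-1/2}\}$ levels in $H$. The other agents contribute nonnegative terms. Averaging over levels proves the claim, since $16L^{3/2}\le L^2$. \done

\begin{lemma}\label{lem:sound}
In every batch $i$ we have $a^\star\in\A_i$, and $\gamma_a\le2^{-i}$ for all $a\in\A_i$.
\end{lemma}
\noindent\textit{Proof.} The claim holds for $i=1$. Suppose it holds for a batch $i<J$ that covers $(t_0,t]$ and is ended by group $g$. Put $\delta=2^{-i}$.

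By monotonicity, $a^\star$ has the largest $\tN_a$ among active arms in every rise or level count, and the smallest in every fall count. By (G3), it is not beaten. It remains to show that $a^\star$ beats each active $b$ with $\gamma_b>\delta/2$.

\textbf{Case (T2).} Let the triggering interval have length $u$ and end at $s=t-2(u-1)$. By \eqref{eq:level}, two of its values $\tN$ differ by at least $L^4\beta/2$. Lemma~\ref{lem:level}(a) gives $n_g(s)\min\{1,\delta\sqrt u\}\ge L^4\kappa/4$. Part (b) then gives a level count with
\[
\tN_{a^\star}-\tN_b\ge\frac{n_g(s)\min\{1,\delta\sqrt u\}}{2KL^2}\ge\frac{L^2\beta}{8}.
\]
By \eqref{eq:level}, $a^\star$ beats $b$.

\textbf{Case (T1).} We first find a range with many live probes and not many more touched ones. By (G3), the triggering count has $\tN_a\ge L^4/4$. So at least $KL^4/4$ probes in its range are touched. Each window of an agent lies in three spans, and is a union of windows of scale $w_i$.

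From now on use the scale $w=w_i$, and put $\theta=\theta_w\le\delta/L^2$. For a set $\J$ of indices, let $z(\J)$ be the number of pairs $(m,j)\in g\times\J$ such that $m$ has a delivery in $W_j$. Let $\J_0$ index the windows inside $(t_0+Lw,t-Lw]$. By the previous paragraph, $z(\J_0)\ge KL^4/12$.

Let $\J_h$ extend $\J_0$ by $h$ indices on each side. For $h\le L$ its windows lie in the batch. Since $z(\J_L)\le MT<2^L$, some $h<L$ has $z(\J_{h+1})\le2z(\J_h)$. The range with indices $\J_h$ has $n=z(\J_h)\ge KL^4/12$ live probes and at most $3z(\J_{h+1})\le6n$ touched probes. All its rise and fall counts therefore have $\tN_a\le6n/K$.

Take a live probe in this range. All arms it plays in $W_{j+1}$ are active. By (G1), $Q(b)$ and $Q(a^\star)$ lie in $[\nu_{a^\star}-\delta-\theta,\nu_{a^\star}+\theta]$, which contains at most $2\delta w$ levels. At least $w(\omega\gamma_b-2\theta)$ levels $x$ lie in $(Q(b),Q(a^\star)]$. At most $5\theta w$ of them lie in $[P-2\theta,P+2\theta]$. Each remaining level separates the two arms:
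\begin{itemize}
\item if $x>P+2\theta$, the rise condition holds for $a^\star$ and fails for $b$;
\item if $x<P-2\theta$, the fall condition holds for $b$ and fails for $a^\star$.
\end{itemize}
By (G2), the number of separating pairs of a probe and a level is at least
\[
wn\Big(\frac{\delta}{8L}-7\theta\Big)\ge\frac{wn\delta}{16L}.
\]
No probe separates the arms in the opposite direction. So for one level and one of the two kinds of count, $\tN_{a^\star}$ and $\tN_b$ differ in favor of $a^\star$ by at least $n/(64LK)$. Their square roots differ by at least
\[
\frac{n/(64LK)}{2\sqrt{6n/K}}\ge\frac{\sqrt{n/K}}{320L}\ge\frac{L}{1200}>4\sqrt L.
\]
By (G3), $a^\star$ beats $b$. \done

We now prove Lemma~\ref{lem:main}. Let $b$ be active after round $t$, with $\gamma_b>\gamma$. Then $2^{-J}\le\gamma<1/2$. By Lemma~\ref{lem:sound}, batch $J$ has not been reached. So every trigger up to round $t$ has ended a batch. Since $J<L$, there is always an unused group.

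\textbf{Step A: claim (i).} Suppose $n(t)\gamma\ge L^8\kappa$. Apply (G4) and Lemma~\ref{lem:level}(b) with $s=t$, $u=1$ and $d=1/2$. Every unused group has a level count on $I=\{t\}$ with $\tN_{a^\star}-\tN_b\ge L^5\beta/4$. By \eqref{eq:level}, every unused group satisfies (T2), and $b$ is beaten in it. The algorithm chooses such a group and removes $b$, a contradiction.

\textbf{Step B: claim (ii).} Suppose it fails for $s,u$. Since $t-s\ge Lu\ge4uJ$, some batch contains $4u$ consecutive rounds of $[s,t]$, starting at some $s'$. Apply (G4) and Lemma~\ref{lem:level}(b) at $s'$ to the worst arm active in this batch, with $d>\gamma$ equal to its gap. An unused group has a level count whose values $\tN$ differ by at least
\[
\frac{n(s')\min\{1,d\sqrt u\}}{4KL^3}\ge\frac{L^5\beta}{4}.
\]
Its interval has length $u$ and ends by round $s'+2u-2$. By \eqref{eq:level}, (T2) holds by round $s'+4u-4$. This contradicts the length of the batch.

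\textbf{Step C: claim (iii).} If $w>T$, then $Z_m\le1$ and the claim is trivial. Otherwise, cut $[1,t]$ at the batch boundaries into fewer than $J$ pieces. Let $(t_0,t_1]$ be the piece in batch $i$. Since $\gamma<\gamma_b\le2^{-i}$, we have $w\ge w_i$. Also $\theta_w\le\gamma/L^2$.

Consider the probes of scale $w$ with span inside $(t_0+Lw,\,t_1-1-Lw]$. Suppose one group has $n\ge L^6K$ live ones. By (G2), at least $n/(8L)$ of them have $\omega\ge1/(8L)$. For these, (G1) gives
\[
Q(a^\star)-Q(b)\ge\gamma/(8L)-2\theta_w>4\theta_w,
\]
so the jump condition holds for $a^\star$ or for $b$. One of the two arms then has $\tN\ge n/(16LK)\ge4L^4$, and hence $N\ge L^4$. So (T1) holds after round $t_1-1$, a contradiction.

Thus all groups together have fewer than $L^7K$ such live probes. At most $3L$ windows meet $(t_0,t_1]$ without being the middle window of one of these probes. Summing over the pieces proves (iii), since $3LJ\le L^2$ and $L^7KJ\le L^8K$.

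\textbf{Step D: claim (iv).} Let $f_m$ be the first delivery to agent $m$. A fresh round lies in a window with a delivery or in the next window. So this agent contributes to $F_w(t)$ at most
\[
\min\{(t-f_m+1)^+,\,2wZ_m\}\le\min\{(t-f_m+1)^+,\,2wL^2\}+2w(Z_m-L^2)^+.
\]
Summing over $m$ and using (iii),
\[
F_w(t)\le\sum_{h=0}^{2wL^2-1}n(t-h)+2wL^8K.
\]
By (i), the terms with $h<L$ total at most $L^6\kappa\sqrt w$. For $h\ge L$, use (ii) with $u=\lfloor h/L\rfloor\ge h/(2L)$ to get $n(t-h)\le L^8\kappa(1+\sqrt{w/h})$. These terms total at most $3L^{10}\kappa w$. Hence $F_w(t)<L^{11}\kappa w$. \done

\subsection{Proof of Theorem~\ref{thm:informed}}\label{app:informed}
\textbf{Lower bound.} Fix $w$ and let $\Delta=1/(4\sqrt w)$. In instance $a$, arm $a$ is Bernoulli$(1/2+\Delta)$ and all other arms are Bernoulli$(1/2)$. Condition on the pattern and put $\tau=\tau_w(K/4)$.

The \emph{block} of a delivery is the set of rounds before $\tau$ in which the agent plays that command. Call it long if it has at least $w$ rounds, and short otherwise. We have
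\[
\sum_{\text{blocks}}\min\{\text{length},w\}=F_w(\tau-1)<Kw/4.
\]
So the number $\ell$ of long blocks is less than $K/4$, which implies $(1+\ell)/K\le1/2$. The short blocks contain fewer than $Kw/4$ plays in total.

Let $\PP_a$ be the law, in instance $a$, of the learner's history through the commands of round $\tau$. Since the initial arms are uniform, the rewards that precede the first deliveries have the same law for all $a$. Keeping this law, define two more processes. Under $\PP_0$, all rewards in blocks are fair bits. Under $\mathbb Q_a$, arm $a$ has its advantage in short blocks only.

The relative entropy from Bernoulli$(1/2)$ to Bernoulli$(1/2+\Delta)$ is at most $4\Delta^2$. The chain rule gives
\[
\frac1K\sum_a\mathrm{KL}(\PP_0\|\mathbb Q_a)\le\frac1K\cdot\frac{Kw}4\cdot4\Delta^2=\frac1{16}.
\]
Let $X$ be the command sent to a given agent in a given round $s\le\tau$. Let $G_a$ be the event that $X=a$ or that $a$ is played in a long block. The laws $\PP_a$ and $\mathbb Q_a$ agree outside $G_a$, so $\PP_a(G_a)=\mathbb Q_a(G_a)$. At most $1+\ell$ of the events $G_a$ occur together. By Pinsker's and Jensen's inequalities,
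\[
\frac1K\sum_a\PP_a(X=a)\le\frac1K\sum_a\mathbb Q_a(G_a)\le\frac{1+\ell}K+\sqrt{\frac1{32}}\le\frac34.
\]
An initial arm is optimal with probability $1/K\le3/4$. So, on average over $a$, each of the $U(\tau)$ committed plays costs at least $\Delta/4=1/(16\sqrt w)$. Average over the pattern and take the supremum over $w$.

\textbf{Upper bound.} In each round, draw a uniform arm for each agent. Send it if it is active, and send the smallest active arm otherwise. Acknowledgments identify the arm behind every reward from an agent's first delivery onward. Give an arm with $N$ identified rewards a confidence interval of radius $\sqrt{L/N}$ around its empirical mean. After each round, remove any arm whose interval lies strictly below that of another active arm.

Condition on the pattern. Let $w=4^h$ with $h\le J$, and suppose $\tau=\tau_w(4LK)<T$. Weight each delivery by its number of $w$-fresh plays up to round $\tau$, divided by $w$. The weights lie in $[0,1]$ and sum to at least $4LK$.

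By Lemma~\ref{lem:conc} and Hoeffding's inequality, the following hold for all $h$ with probability at least $1-1/(MT)$. For each arm, the deliveries at which it was drawn have total weight at least $L$, and all confidence intervals are correct. Then $a^\star$ survives, and every arm active in round $\tau$ has at least $Lw$ identified rewards. So no arm with $\Delta_a>4\cdot2^{-h}$ is sent after round $\tau$. Grouping plays by their gaps,
\[
R_T\le1+4\cdot2^{-J}MT+8\sum_{h=1}^J2^{-h}\,\E U(\tau_{4^h}(4LK))\le3+8J\,\Phi(4LK)\le L\,\Phi(4LK).
\]
\done

\subsection{Proof of Theorem~\ref{thm:arbitrary}}\label{app:arbitrary}
For $h\in[J]$, let $\xi_h\le T$ be a function of the pattern such that, on the good event, no arm with $\gamma_a>L^32^{-h}$ is sent after round $\xi_h$. Such arms are then played at most $U(\xi_h)$ times in total. Group the plays according to $L^32^{-h}<\gamma_a\le L^32^{1-h}$, and recall that $\Delta_a=2\gamma_a$. Plays with $\gamma_a\le L^32^{-J}$ cost at most $L^3$ in total. Failure of the good event costs at most $1$. Hence
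\begin{equation}\label{eq:sum}
R_T\le1+L^3+4L^3\sum_{h=1}^J2^{-h}\,\E U(\xi_h).
\end{equation}
By Lemma~\ref{lem:main}(iv) we may take $\xi_h=\tau_{4^h}(L^{11}\kappa)$. Each term of the sum is then at most $\Phi(L^{11}\kappa)$, so $R_T\le L^4\Phi(L^{11}\kappa)$. The second inequality is the lower bound of Theorem~\ref{thm:informed} with $K'$ arms. \done

\subsection{Proof of Theorem~\ref{thm:stationary}}\label{app:stationary}
\begin{lemma}\label{lem:stat}
For a stationary channel:
\begin{itemize}
\item[(a)] every random time $\xi\in[T]$ satisfies $\E U(\xi)\le2M\,\E\xi+2\,\E U(0)$;
\item[(b)] $\Phi(qk)\le4q^2\Phi(k)$ for every integer $q\ge1$ and every $k>0$.
\end{itemize}
\end{lemma}
\noindent\textit{Proof.} (a) Let $U_m$ be the contribution of agent $m$ to $U$. If $U_m(\xi)\ge2y$, then $2y\le T$, and either $\xi>y$ or the agent has no delivery in $(y,2y]$. By stationarity,
\[
\PP(U_m(\xi)\ge2y)\le\PP(\xi>y)+\PP(U_m(0)\ge y).
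\]
Summing over $y\ge1$ gives $\E\lfloor U_m(\xi)/2\rfloor\le\E\xi-1+\E U_m(0)$. Hence $\E U_m(\xi)\le2\E\xi+2\E U_m(0)$. Now sum over $m$.

(b) Suppose $\tau_w(qk)>qy$. Then $qy<T$, and one of the first $q$ consecutive intervals of length $y$ has fewer than $kw$ fresh pairs. This remains true if we ignore the deliveries before that interval. The resulting count has the law of $F_w(y)$. Hence $\PP(\tau_w(qk)>qy)\le q\,\PP(\tau_w(k)>y)$, and
\[
\E\tau_w(qk)\le q\sum_{y\ge0}\PP(\tau_w(qk)>qy)\le q^2\,\E\tau_w(k).
\]
Both $M\tau_w(k)$ and $U(0)$ are at most $U(\tau_w(k))$. So (a) gives $\E U(\tau_w(qk))\le(2q^2+2)\E U(\tau_w(k))$. \done

Part (b) and Theorem~\ref{thm:informed} give $R^\star(K)=\tilde\Theta(\Phi(K))$. For the regret of LayerSAE there are two cases.

\textbf{Case $M\le4L^{16}K$.} Here $L^{11}\kappa\le8L^{19}\cdot K/4$. By Theorem~\ref{thm:arbitrary}, Lemma~\ref{lem:stat}(b) and Theorem~\ref{thm:informed},
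\[
R_T\le256L^{42}\,\Phi(K/4)\le L^{43}R^\star(K).
\]

\textbf{Case $M>4L^{16}K$.} Here $\kappa=\sqrt{KM}$ and $M/2\ge L^8\kappa$. Let $s$ be the first round in $[T]$ with $n(s)\ge M/2$, or $T$ if there is none. Then $M(s-1)\le2U(0)$. For $w=4^h$ and $\gamma=L^3/\sqrt w$, set
\[
u=\lceil4L^{10}Kw/M\rceil,\qquad\xi_h=\min\{T,\,s+Lu\}.
\]
We have $(M/2)\min\{1,\gamma\sqrt u\}\ge L^8\kappa$. By Lemma~\ref{lem:main}(ii), these times may be used in \eqref{eq:sum}.

Let $\tau=\tau_w(K/4)$. Since $F_w(t)\le Mt$, we have $\tau\ge\min\{T,Kw/(4M)\}$. Also $\tau\ge1$. Thus $\min\{T,Lu\}\le17L^{11}\tau$, and
\[
M\xi_h\le2U(0)+M+17L^{11}M\tau\le20L^{11}U(\tau).
\]
Lemma~\ref{lem:stat}(a) gives $\E U(\xi_h)\le42L^{11}\E U(\tau)$. By \eqref{eq:sum} and Theorem~\ref{thm:informed}, $R_T\le42L^{15}\Phi(K/4)\le L^{16}R^\star(K)$. \done

\subsection{Proof of Theorem~\ref{thm:separation}}\label{app:separation}
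Let $\rho=\sqrt{K/M}$. In round $1$, each command is delivered independently with probability $\rho$. All commands of round $2$ are delivered, and all later ones are erased.

\textbf{Without feedback.} Use the instances of Appendix~\ref{app:informed} with $\Delta=1/8$. Given the first commands, the first rewards in instance $a$ are independent bits with means
\[
\frac12+\frac{\Delta(1-\rho)}K+\Delta\rho\,\mathbf 1\{a_1^{(m)}=a\}.
\]
Let $\PP_a$ be the law of the history through the commands of round $2$. Define $\PP_0$ by dropping the last term above. Each agent with $a_1^{(m)}=a$ adds at most $16\Delta^2\rho^2/3=\rho^2/12$ to $\mathrm{KL}(\PP_0\|\PP_a)$, and the others add nothing. The average of this divergence over $a$ is at most $M\rho^2/(12K)=1/12$.

By Pinsker's and Jensen's inequalities, each command of round $2$ is optimal with average probability at most $1/K+\sqrt{1/24}\le3/4$. It is played $T-1$ times. Hence some instance has regret at least $M(T-1)\Delta/4=M(T-1)/32$.

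\textbf{With feedback.} Let $k\ge1$. The variable $n(1)=F_w(1)$ is Binomial$(M,\rho)$. If $n(1)\ge kw$, then $\tau_w(k)=1$, and $U(1)=M$. Otherwise we use $U\le MT$. Moreover,
\[
\PP(n(1)<kw)\le\E\,\frac{kw+1}{n(1)+1}\le\frac{2kw}{\rho M}.
\]
A probability is at most its square root, and $\rho M=\sqrt{KM}$. Therefore
\[
\Phi(k)\le M+MT\big(2k/\sqrt{KM}\big)^{1/2}.
\]
Since $T\ge M\ge K$, the second term dominates. The claim follows from the upper bound of Theorem~\ref{thm:informed} with $K'$ arms. \done

\end{document}
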